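# Generating Graphoids from Connected Supports: The Intersection Property in Non-Commutative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson showed that a connectivity condition on the possible values of the variables is sufficient for the Intersection property of conditional independence. We extend this theorem to quantum states with arbitrary supports, prove its converse, and determine how it behaves when the premises hold only approximately. Connectivity splits into two conditions, both of which reduce to Wilson's for classical supports. The weaker is necessary and sufficient for Intersection. The stronger is necessary and sufficient for an error $\varepsilon$ in the premises to give an error $O(\varepsilon)$ in the conclusion. When only the weaker holds, the worst error has exact order $\varepsilon\log(1/\varepsilon)$.

## 1 INTRODUCTION

Graphical reasoning about independence rests on the graphoid properties [Pearl, 88]. Of these, Intersection can fail for probability once some combinations of values are impossible. Proposition 1 of [Wilson, 94] shows that it holds, for any generalised conditional probability (GCPP), if the possible combinations are connected by rook moves. This is the step which takes his semi-graphoids to graphoids. He also gives an example in which the premises are almost true and the conclusion is far from true, which raises the question of how errors grow.

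For ordinary probability both matters are now understood. Connectivity is necessary as well as sufficient [San Martín et al., 05; Fink, 11; Peters, 15]; see the survey [Boege, 25]. It also gives linear bounds on errors measured by entropy; see [Makarychev and Makarychev, 05] and, for related inequalities, [Caputo et al., 15].

Much less is known for non-commutative probability, that is, for quantum states. These generate semi-graphoids [Leifer and Poulin, 08]. Intersection was recently proved for strictly positive states [Hayashi and Zhao, 26; Lauritzen and Zwiernik, 26], and the first of these papers also treats arbitrary states when there is no conditioning variable. Linear inequalities of a related kind are known for nearly product states without conditioning [Capel et al., 18], and for relative entropies to conditional expectations [Gao and Rouzé, 22]. A conditional inequality of the kind proved here is taken as a hypothesis in [Bardet et al., 21].

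In this paper we classify all supports in finite dimensions, with a quantum conditioning variable allowed. Wilson's proposition is the case of diagonal states and zero error. To our knowledge the linear bound is new even for strictly positive states.

Sections 2 and 3 give definitions and the known facts we use. Section 4 states the theorem, recovers Wilson's result and gives examples. Section 5 proves sufficiency and the linear bound. Section 6 proves the converses and the logarithmic bound, and section 7 mentions some remaining questions.

## 2 INDEPENDENCE STRUCTURES

An independence structure $I$ on a finite set $U$ is a set of triples of disjoint subsets of $U$. We read $I(X,Z,Y)$ as '$X$ is independent of $Y$ given $Z$', and write unions by juxtaposition. $I$ is a *semi-graphoid* if $I(X,Z,\emptyset)$ always holds, $I$ is symmetric in its outer arguments, and
$$I(X,Z,YW)\iff I(X,Z,Y)\text{ and }I(X,ZY,W).$$
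It is a *graphoid* if it also satisfies
$$I(X,ZY,W)\text{ and }I(X,ZW,Y)\ \Longrightarrow\ I(X,Z,YW).\qquad\text{(Intersection)}$$

## 3 STATES ON PRODUCT SPACES

### 3.1 THE BASIC DEFINITIONS

Each variable has a finite-dimensional complex Hilbert space, with an orthonormal basis indexed by its values. For a set $B$ of variables, $\mathcal H_B$ is the tensor product of their spaces, $d_B$ is its dimension, and $M_B$ is the algebra of operators on it. Operators act on larger products by tensoring with the identity.

The *support* of a positive (semidefinite) operator $\omega$ is its range, and its *marginal* $\omega_B$ is its partial trace onto $\mathcal H_B$. Powers and logarithms are taken on the support. A *state* is a positive operator of trace 1, and a *channel* is a completely positive trace-preserving map. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm.

Put $H(\omega)=-\operatorname{Tr}\omega\log\omega$. The conditional mutual information of a state $\rho$ is
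$$J_\rho(X:Y|Z)=H(\rho_{XZ})+H(\rho_{YZ})-H(\rho_{XYZ})-H(\rho_Z).$$
Define $I_\rho(X,Z,Y)$ to mean $J_\rho(X:Y|Z)=0$. Since $J_\rho\ge0$ [Lieb and Ruskai, 73], the identity $J_\rho(X:YW|Z)=J_\rho(X:Y|Z)+J_\rho(X:W|YZ)$ shows that $I_\rho$ is a semi-graphoid. Diagonal states are probability functions, and for them $I_\rho$ is the usual independence structure.

### 3.2 KNOWN INEQUALITIES

The following facts are standard [Watrous, 18].

- The relative entropy $D(\omega\|\tau)=\operatorname{Tr}\omega(\log\omega-\log\tau)$, defined when the support of $\tau$ contains that of $\omega$, is convex and does not increase under channels. It is at least $\operatorname{Tr}\omega-\operatorname{Tr}\tau$.
- The conditional entropy $H(\omega_{AB})-H(\omega_B)$ is concave and is at least $-(\log d_A)\operatorname{Tr}\omega$.
- The logarithm is operator monotone, and $\omega_{AB}\le d_A\,\omega_B$.
- The Bures distance, given by $b(\rho,\tau)^2=2-2\|\rho^{1/2}\tau^{1/2}\|_1$, is a metric on states which does not increase under channels. Its square is convex in each argument.

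We also use the recovery theorem of [Junge et al., 18]. For a positive operator $\sigma$ on $\mathcal H_{AB}$ put
$$R_B(\gamma)=\int_{\mathbb R}\beta(t)\,K_t\gamma K_t^*\,dt,\qquad K_t=\sigma^{\frac{1+it}2}\sigma_B^{-\frac{1+it}2},\qquad \beta(t)=\frac{\pi/2}{1+\cosh\pi t}.$$
This is a channel on operators supported within the support of $\sigma_B$, and $R_B(\sigma_B)=\sigma$. The theorem says that, for any state $\rho$ supported within the support of $\sigma$,
$$D(\rho\|\sigma)-D(\rho_B\|\sigma_B)\ \ge\ -2\log\|\rho^{1/2}R_B(\rho_B)^{1/2}\|_1\ \ge\ b(\rho,R_B(\rho_B))^2.\tag{1}$$

## 4 THE INTERSECTION PROPERTY

### 4.1 CONNECTED SUPPORTS

Fix disjoint $Y,W,Z$, and put $V=YWZ$ and $d=d_V$. Let $S$ be a non-zero subspace of $\mathcal H_V$, with orthogonal projection $P$. We identify operators on $S$ with operators $h$ satisfying $h=PhP$.

**Definition**

For $B\subseteq V$ let
$$L_B=\{aP: a\in M_B,\ aS\subseteq S\},\qquad A_B=\{aP:a\in M_B,\ aP=Pa\}.$$
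$S$ is *connected* if $A_{YZ}\cap A_{WZ}=A_Z$. It is *strongly connected* if, in addition, $L_{YZ}\cap L_{WZ}=L_Z$.

Both conditions say that an operation on $S$ which can be performed without $W$, and also without $Y$, can be performed with $Z$ alone. Both can be tested by solving linear equations.

Let $\sigma$ be a state with support $S$. An *extension* of $\sigma$ is a state $\rho$ on $\mathcal H_X\otimes\mathcal H_V$ with $\rho_V=\sigma$, where $\mathcal H_X$ may have any finite dimension. The error in the premises of Intersection, and the worst error in its conclusion, are
$$\varepsilon(\rho)=J_\rho(X:W|YZ)+J_\rho(X:Y|WZ),$$
$$m_\sigma(\varepsilon)=\sup\{J_\rho(X:YW|Z):\rho\text{ extends }\sigma,\ \varepsilon(\rho)\le\varepsilon\}.$$
Thus $m_\sigma(0)=0$ says that this instance of Intersection holds in every extension.

### Theorem

Let $\sigma$ be a state with support $S$, whose non-zero eigenvalues are at least $\lambda>0$.

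(i) If $S$ is strongly connected, then every extension $\rho$ of $\sigma$ satisfies
$$J_\rho(X:YW|Z)\le C\,\big[J_\rho(X:W|YZ)+J_\rho(X:Y|WZ)\big],$$
where $C$ depends only on $S\subseteq\mathcal H_V$ and $\lambda$.

(ii) If $S$ is connected but not strongly connected, then $m_\sigma(0)=0$. Moreover there are $c,C>0$, depending only on $\sigma$, such that for all sufficiently small $\varepsilon>0$,
$$c\,\varepsilon\log(1/\varepsilon)\le m_\sigma(\varepsilon)\le C\,\varepsilon\log(1/\varepsilon).$$

(iii) If $S$ is not connected, then $m_\sigma(0)>0$ for $\sigma=P/\dim S$.

In particular, a state $\rho$ on $\mathcal H_U$ generates a graphoid if the support of $\rho_{YWZ}$ is connected for all disjoint $Y,W,Z\subseteq U$. This condition depends only on the support of $\rho$.

### 4.2 CLASSICAL SUPPORTS

Suppose that for each value $z$ of $Z$ we are given a set $N_z$ of possible pairs $yw$. Two pairs are a rook move apart if they agree in $y$ or in $w$. *Wilson's condition* is that any two elements of any $N_z$ are joined by rook moves within $N_z$.

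### Proposition 1

Let $S$ be spanned by the basis vectors $|ywz\rangle$ with $yw\in N_z$. Then Wilson's condition, connectedness and strong connectedness are equivalent.

*Proof.* If some $N_z$ has more than one rook component, the projection onto one component lies in $A_{YZ}\cap A_{WZ}$ but not in $A_Z$. So connectedness implies Wilson's condition.

Assume Wilson's condition, and let $h=aP=a'P$ be an operator on $S$, with $a\in M_{YZ}$ and $a'\in M_{WZ}$. For $yw\in N_z$ the vector $h|ywz\rangle$ has both $|w\rangle$ and $|y\rangle$ as tensor factors, so it equals $|yw\rangle\otimes\phi$ for some $\phi\in\mathcal H_Z$. Now $\phi$ is determined by $yz$, and also by $wz$. It is therefore unchanged by rook moves, and depends only on $z$. Define $k\in M_Z$ by $k|z\rangle=\phi$, with $k|z\rangle=0$ if $N_z$ is empty. Then $h=kP\in L_Z$.

Since $kS\subseteq S$, an entry $k_{z'z}\neq0$ forces $N_z\subseteq N_{z'}$. If $h\in A_{YZ}\cap A_{WZ}$, the same argument applies to $h^*$ and gives the reverse inclusion. So $k$ links only values $z,z'$ with $N_z=N_{z'}$. It therefore commutes with $P$, and $h\in A_Z$. ∎

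Wilson's own hypothesis thus gives the inequality in (i), whether or not $\sigma$ is diagonal and whether or not $X$ is entangled with $V$.

To recover his proposition, let $\pi$ be any GCPP whose possible values satisfy his condition. His premises say that $\pi(x|ywz)$, on possible $ywz$, is a function of $yz$ and also a function of $wz$. Let $\sigma$ be uniform on these $ywz$. Fix $x$ and an element of the range of $\pi$, and extend $\sigma$ by the bit which records whether $\pi(x|ywz)$ equals that element. This extension has $\varepsilon(\rho)=0$, so by (i) the bit is a function of $z$. Hence $\pi(x|ywz)$ is a function of $z$, which is his conclusion.

### 4.3 OTHER SUPPORTS

The next result applies to subspaces in any position.

### Proposition 2

Let $d_Y,d_W\ge2$. Every subspace of codimension less than $d_Y+d_W-2$ is strongly connected. Some subspace of codimension $d_Y+d_W-2$ is not connected.

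*Proof.* Suppose $S$ is not strongly connected. Then $aP=a'P$ for some $a\in M_{YZ}$ and $a'\in M_{WZ}$, neither of which lies in $M_Z$. For generic $\phi,\psi\in\mathcal H_Z$, neither $f=\langle\phi|a|\psi\rangle\in M_Y$ nor $f'=\langle\phi|a'|\psi\rangle\in M_W$ is scalar. The codimension of $S$ is at least the rank of $a-a'$, and so at least that of $F=f\otimes1-1\otimes f'$.

Choose non-zero $u$ and $v$ which are not eigenvectors of $f$ and $f'$ respectively. The space $u\otimes\mathcal H_W+\mathcal H_Y\otimes v$ has dimension $d_Y+d_W-1$. If $F(u\otimes q+p\otimes v)=0$, then $fu\otimes q=p\otimes f'v$ in $(\mathcal H_Y/u)\otimes(\mathcal H_W/v)$. So $u\otimes q+p\otimes v$ is a combination of $u\otimes v$ and $u\otimes f'v+fu\otimes v$. As $F(u\otimes v)\ne0$, the kernel of $F$ on this space has dimension at most 1. Hence $F$ has rank at least $d_Y+d_W-2$.

For the second statement, start with all values possible. Remove from one $N_z$ the other pairs in the row and column of a chosen pair, and apply Proposition 1. ∎

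### Example

Let $Y$ and $W$ be binary, let $Z=\emptyset$, and let $S$ be spanned by $|00\rangle$ and $\psi=|01\rangle+|10\rangle$. An operator on either variable preserves $S$ exactly when it is a combination of $1$ and $|0\rangle\langle1|$. On either variable, $|0\rangle\langle1|$ sends $\psi$ to $|00\rangle$ and $|00\rangle$ to $0$.

So $L_Y=L_W$ is spanned by $P$ and one nilpotent operator, while $L_\emptyset=\mathbb CP$. The subalgebras $A_Y$ and $A_W$ are closed under adjoints, so they equal $\mathbb CP$. This support therefore falls under (ii), a case which by Proposition 1 never occurs for classical supports.

## 5 SUFFICIENCY OF THE CONDITIONS

In this section $c$ and $C$ denote positive constants, which may change from line to line but depend only on $S\subseteq\mathcal H_V$ and $\lambda$. Since $\lambda P\le\sigma\le P$, the non-zero eigenvalues of every marginal of $\sigma$ lie in $[c,1]$.

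For a positive operator $\omega$ on $\mathcal H_X\otimes S$ and $B\subseteq V$, put
$$g_B(\omega)=D(\omega\|1_X\otimes\sigma)-D(\omega_{XB}\|1_X\otimes\sigma_B).$$
If $\rho$ extends $\sigma$ then $g_B(\rho)=J_\rho(X:V\setminus B\,|\,B)$. By section 3.2, $g_B$ is non-negative, convex and homogeneous of degree one, with $g_B(\theta)\le C\operatorname{Tr}\theta$. Therefore
$$g_B(\rho+\theta)\le g_B(\rho)+C\operatorname{Tr}\theta\qquad(\theta\ge0).\tag{2}$$
Put $G_\omega=\log\omega-\log\omega_{XZ}-\log\sigma+\log\sigma_Z$. Whenever the support of $\omega$ contains that of $\rho$,
$$g_Z(\rho)=D(\rho\|\omega)-D(\rho_{XZ}\|\omega_{XZ})+\operatorname{Tr}\rho\,G_\omega.\tag{3}$$

Call $\omega$ *regular* if $c\,nP\le\omega\le C\,nP$ for some positive $n\in M_{XZ}$ commuting with $P$. We first prove the inequality for regular operators. We then show that any extension can be made regular by adding a positive operator of trace at most $\varepsilon(\rho)$.

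### 5.1 THE LINEAR ALGEBRA

The first result is known from the theory of error correction [Bény et al., 07].

### Proposition 3

$A_B$ is the set of operators on $S$ which commute with $PeP$ for all $e\in M_{V\setminus B}$. A projection $Q$ on $S$ lies in $A_B$ if and only if the marginals $Q_B$ and $(P-Q)_B$ have orthogonal supports.

*Proof.* Elements of $A_B$ clearly commute with each $PeP$. Suppose a projection $Q$ does so. Then $(P-Q)eQ=0$ for all $e$. The ranges of the operators $eQ$ span the range of $\hat Q\otimes1$, where $\hat Q$ projects onto the support of $Q_B$. So $\hat Q(P-Q)=0$, which is the stated orthogonality. That orthogonality in turn gives $\hat QP=Q=P\hat Q$, so $Q\in A_B$. Finally, the commutant is a $*$-algebra, and so is spanned by its projections. ∎

For an operator $h$ on $S$ and $r,s\ge0$, put
$$\delta_B(h;r,s)=\min_{a\in M_B}\big[\,r\|P(h-a)\|^2+s\|(h-a)P\|^2\,\big].$$
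This is a non-negative quadratic form in $h$. Its null space is $A_B$ if $r,s>0$, and is $L_B$ if $r=0<s$.

### Proposition 4

If $S$ is strongly connected, then $\delta_Z\le C(\delta_{YZ}+\delta_{WZ})$ for all $h$, $r$ and $s$.

*Proof.* Taking adjoints exchanges $r$ and $s$, so we may assume $r\le s$. Then $\delta_B(h;r,s)$ is at least $s\,\delta_B(h;0,1)$, and at least $r\,\delta_B(h;1,1)$. In finite dimensions, non-negative quadratic forms with the same null space are comparable. Strong connectedness therefore gives
$$\delta_{YZ}+\delta_{WZ}\ge c\,\big[s\operatorname{dist}(h,L_Z)^2+r\operatorname{dist}(h,A_Z)^2\big].$$

Decompose $h=h_0+h_1+h_2$ orthogonally, with $h_0\in A_Z$, $h_1\in L_Z\ominus A_Z$ and $h_2\perp L_Z$. Choose $a_0,a_1\in M_Z$ with $a_0P=Pa_0=h_0$, $a_1P=h_1$ and $\|a_1\|\le C\|h_1\|$. For $a=a_0+a_1$ we have $(h-a)P=h_2$ and $\|P(h-a)\|\le C\|h_1+h_2\|$. So $\delta_Z$ is at most $C$ times the bracket above. ∎

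### 5.2 REGULAR OPERATORS

### Proposition 5

Let $\omega$ be regular. If $S$ is strongly connected, then $g_Z(\omega)\le C[g_{YZ}(\omega)+g_{WZ}(\omega)]$. If $S$ is connected and $g_{YZ}(\omega)=g_{WZ}(\omega)=0$, then $g_Z(\omega)=0$.

*Proof.* We use a form of the variational formula of [Kosaki, 86]. For $r>0$ let
$$\mu_B(r)=\min_{a\in M_{XB}}\big[\,r\|\sigma^{1/2}a\|^2+\|(1-a)\omega^{1/2}\|^2\,\big].$$
This depends only on $1_X\otimes\sigma_B$ and $\omega_{XB}$. Let these have orthonormal eigenbases $e_i$ and $f_j$, with eigenvalues $l_i$ and $p_j$. Minimising entry by entry gives
$$\langle e_i|a|f_j\rangle=\frac{p_j\langle e_i|f_j\rangle}{rl_i+p_j},\qquad \mu_B(r)=\sum_{i,j}|\langle e_i|f_j\rangle|^2\frac{rl_ip_j}{rl_i+p_j},$$
where terms with $p_j=0$ are taken to be zero. Hence, as $R\to\infty$,
$$\int_0^R\mu_B(r)\frac{dr}r=(\operatorname{Tr}\omega)\log R-D(\omega_{XB}\|1_X\otimes\sigma_B)+o(1),$$
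and so
$$g_B(\omega)=\int_0^\infty[\mu_B(r)-\mu_V(r)]\,\frac{dr}r.\tag{4}$$

Let $h_r$ be the above minimiser for $B=V$. It satisfies $h_r=Ph_rP$ and vanishes on the kernel of $\omega$. Expanding about it,
$$\mu_B(r)-\mu_V(r)=\min_{a\in M_{XB}}\big[\,r\|\sigma^{1/2}(h_r-a)\|^2+\|(h_r-a)\omega^{1/2}\|^2\,\big].$$
Write $n=\sum_k\nu_kQ_k$, where the spectral projections $Q_k\in M_{XZ}$ commute with $P$ and sum to $1$. By regularity, and since $\lambda P\le\sigma\le P$, the last bracket is within constant factors of
$$\sum_k\big[\,r\|P(h_r-a)Q_k\|^2+\nu_k\|(h_r-a)Q_kP\|^2\,\big].\tag{5}$$

Extend $\delta_B$ to operators on $\mathcal H_X\otimes S$ by minimising over $M_{XB}$. The result is the sum of $\delta_B$ over the matrix entries in a basis of $\mathcal H_X$, so Proposition 4 holds for it with the same constant.

For $B\supseteq Z$, the minimum of (5) over $a\in M_{XB}$ is $\sum_k\delta_B(h_rQ_k;r,\nu_k)$. It is at least this, because each $aQ_k$ lies in $M_{XB}$. It is at most this, because separate minimisers $a_k$ can be combined as $a=\sum_ka_kQ_k$, and right multiplication by $Q_k$ increases neither norm.

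The first statement now follows from Proposition 4 and (4).

For the second, the integrand in (4) is continuous and non-negative, so $\delta_{YZ}$ and $\delta_{WZ}$ vanish at every $(h_rQ_k;r,\nu_k)$. If $\nu_k>0$, the entries of $h_rQ_k$ therefore lie in $A_{YZ}\cap A_{WZ}=A_Z$. If $\nu_k=0$, then $\omega Q_k=0$ and so $h_rQ_k=0$. In both cases $\delta_Z$ vanishes. ∎

### 5.3 MAKING AN EXTENSION REGULAR

### Proposition 6

Let $S$ be connected and let $\rho$ extend $\sigma$. There is a positive $\theta$ on $\mathcal H_X\otimes S$ with $\operatorname{Tr}\theta\le\varepsilon(\rho)$ such that $\rho+\theta$ is regular.

*Proof.* Let $B$ be $YZ$ or $WZ$, and let $R_B$ act as the identity on $X$. We first show that
$$R_B(\rho_{XB})\ge c\,P\rho_{XB}P.\tag{6}$$
For $\xi\in\mathcal H_X\otimes S$ and complex $\zeta$, put $\phi(\zeta)=\rho_{XB}^{1/2}\sigma_B^{-\zeta}\sigma^\zeta\xi$. Then (6) says that
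$$\int\beta(t)\,\big\|\phi\big(\tfrac{1-it}2\big)\big\|^2dt\ge c\,\|\phi(0)\|^2.$$
Each coordinate of $\phi$ is a combination of at most $d^2$ exponentials with bounded exponents. It therefore solves an equation $\prod_{j=1}^{d^2}(\partial_\zeta-\kappa_j)f=0$ with all $|\kappa_j|\le C$.

Consider the solutions $f$ of such equations whose initial data at $0$ form a unit vector. The integral $\int_{-1}^1\beta(t)|f(\frac{1-it}2)|^2dt$ is continuous in the $\kappa_j$ and the initial data. It is positive, since $f$ is entire and not identically zero. By compactness it has a positive minimum. Scaling and summing over the coordinates proves (6).

Next let $\theta^B$ be the positive part of $\frac12R_B(\rho_{XB})-\rho$, and let $\Pi$ project onto its support. Put $p=\operatorname{Tr}\Pi\rho$ and $q=\operatorname{Tr}\Pi R_B(\rho_{XB})$. Apply (1) with reference operator $1_X\otimes\sigma$, and then the measurement $\{\Pi,1-\Pi\}$. This gives $(\sqrt q-\sqrt p)^2\le g_B(\rho)$, so
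$$\operatorname{Tr}\theta^B=q/2-p\le g_B(\rho).$$

Put $\theta_0=(\theta^{YZ}+\theta^{WZ})/2$ and $\Psi(\gamma)=c\,P(\gamma_{XYZ}+\gamma_{XWZ})P$. If $c$ is small enough, (6) gives $\rho+\theta_0\ge\Psi(\rho)$, and also $\operatorname{Tr}\Psi(\gamma)\le\frac12\operatorname{Tr}\gamma$ for positive $\gamma$. Define
$$\theta=\sum_{j\ge0}\Psi^j(\theta_0),\qquad\omega=\rho+\theta.$$
Then $\operatorname{Tr}\theta\le\varepsilon(\rho)$, and $\omega-\Psi(\omega)=\rho-\Psi(\rho)+\theta_0\ge0$.

It remains to show that $\omega$ is regular. For a unitary $e\in M_W$,
$$(PeP)\,\omega\,(PeP)^*\le d\,P\omega_{XYZ}P\le C\omega,$$
and similarly for unitary $e\in M_Y$. Let $\mathcal G$ be the $*$-algebra on $S$ generated by all these operators $PeP$. It has a basis consisting of products of them, which can be chosen to depend only on $S$. By the Cauchy–Schwarz inequality, $u\omega u^*\le C\omega$ for every unitary $u$ of $\mathcal G$. Applying this to $u^*$ gives $u\omega u^*\ge c\,\omega$ as well.

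The average $\bar\omega$ of $u\omega u^*$ over the unitary group of $\mathcal G$ thus lies between $c\,\omega$ and $C\omega$. Its entries commute with $\mathcal G$, so by Proposition 3 they lie in $A_{YZ}\cap A_{WZ}=A_Z$. Hence $\bar\omega=aP$ for some $a\in M_{XZ}$ commuting with $P$. Taking $n=(a^*a)^{1/2}$ gives $\bar\omega=nP$. ∎

### 5.4 EXACT AND LINEAR INTERSECTION

Let $S$ be connected. If $\varepsilon(\rho)=0$, then $\rho$ is regular by Proposition 6, and $g_Z(\rho)=0$ by Proposition 5. Thus $m_\sigma(0)=0$.

Now let $S$ be strongly connected, and take $\omega=\rho+\theta$ from Proposition 6. The operators $\omega$ and $nP$ have the same support, with $\omega\ge c\,nP$ and $\omega_{XZ}\le Cn$. For a unit vector $\xi$ in this support, operator monotonicity gives
$$\langle\xi|\log\omega|\xi\rangle\ge\langle\xi|\log n|\xi\rangle-C,\qquad \langle\xi|\log\omega_{XZ}|\xi\rangle\le\langle\xi|\log n|\xi\rangle+C.$$
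Since $\log\sigma$ and $\log\sigma_Z$ are bounded, $\operatorname{Tr}\theta\,G_\omega\ge-C\operatorname{Tr}\theta$.

We also have $D(\rho\|\omega)\le0$, because $\rho\le\omega$, and $D(\rho_{XZ}\|\omega_{XZ})\ge-\operatorname{Tr}\theta$. As $\operatorname{Tr}\omega\,G_\omega=g_Z(\omega)$, identity (3), Proposition 5 and (2) give in turn
$$g_Z(\rho)\le g_Z(\omega)+C\operatorname{Tr}\theta\le C\big[g_{YZ}(\omega)+g_{WZ}(\omega)+\operatorname{Tr}\theta\big]\le C\,\varepsilon(\rho).$$
This proves (i). ∎

## 6 SUPPORTS WHICH ARE NOT STRONGLY CONNECTED

Constants may now depend on $\sigma$, but still not on $\mathcal H_X$.

### 6.1 FAILURE OF INTERSECTION

Suppose $S$ is not connected. The $*$-algebra $A_{YZ}\cap A_{WZ}$ is spanned by its projections, so one of them, $Q$, is outside $A_Z$. Extend $P/\dim S$ to
$$\rho=\big(|0\rangle\langle0|\otimes Q+|1\rangle\langle1|\otimes(P-Q)\big)/\dim S.$$
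Here $g_B(\rho)=H(\rho_{XB})-H(\rho_B)$. This is the entropy of a classical bit given $B$, and it vanishes exactly when $Q_B$ and $(P-Q)_B$ have orthogonal supports. By Proposition 3 it vanishes for $B=YZ$ and $B=WZ$, but not for $B=Z$. This proves (iii). ∎

### 6.2 THE LOWER BOUND

Take $h\in L_{YZ}\cap L_{WZ}$ outside $L_Z$, and choose $K$ with $h\sigma h^*\le K\sigma$. Let $X$ have three values. For small $t>0$ put
$$\Gamma_t=|0\rangle\otimes P+t|1\rangle\otimes h,\qquad\omega_t=\Gamma_t\sigma\Gamma_t^*,$$
$$\rho_t=\frac{\omega_t+t^2|2\rangle\langle2|\otimes(K\sigma-h\sigma h^*)}{1+Kt^2}.$$
Then $\rho_t$ extends $\sigma$. Since $g_B$ is additive over orthogonal blocks of $\mathcal H_X$,
$$(1+Kt^2)\,g_B(\rho_t)=g_B(\omega_t)+O(t^2).$$
The non-zero eigenvalues of $\omega_t$ are those of $\sigma+t^2\sigma^{1/2}h^*h\sigma^{1/2}$, so $H(\omega_t)=H(\sigma)+O(t^2)$. Also $(\omega_t)_V=\sigma+O(t^2)$. Therefore
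$$g_B(\omega_t)=H((\omega_t)_{XB})-H(\sigma_B)+O(t^2).$$

Choose $a\in M_B$ to minimise $\|(h-a)\sigma^{1/2}\|$, and put $k=h-a$ and $\eta=(k\sigma k^*)_B$. Then $\eta=0$ if and only if $h\in L_B$. Minimality gives $\operatorname{Tr}_{V\setminus B}(k\sigma)=0$. So, with $\Lambda_t=|0\rangle\otimes1+t|1\rangle\otimes a$,
$$(\omega_t)_{XB}=\Lambda_t\sigma_B\Lambda_t^*+t^2|1\rangle\langle1|\otimes\eta.$$
The first term has the same rank as $\sigma_B$, and its non-zero eigenvalues are within $O(t^2)$ of those of $\sigma_B$. For $B=YZ$ and $B=WZ$ the second term is zero. Hence $\varepsilon(\rho_t)=O(t^2)$.

For $B=Z$ the second term is non-zero, and moves each eigenvalue by $O(t^2)$. The eigenvalues which stay away from zero contribute $H(\sigma_Z)+O(t^2)$ to the entropy. The others are $O(t^2)$, and their spectral projection $\Pi_t$ tends to the projection onto the kernel of $|0\rangle\langle0|\otimes\sigma_Z$. Their sum is therefore at least
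$$t^2\operatorname{Tr}\Pi_t(|1\rangle\langle1|\otimes\eta)=t^2(\operatorname{Tr}\eta+o(1)),$$
and they contribute at least $c\,t^2\log(1/t)$ to the entropy.

Thus $g_Z(\rho_t)\ge c\,t^2\log(1/t)$ for small $t$. Taking $t$ to be a small multiple of $\sqrt\varepsilon$ gives the lower bound in (ii). ∎

### 6.3 THE UPPER BOUND

Let $S$ be connected, and let $\rho$ extend $\sigma$ with $\varepsilon(\rho)\le\varepsilon\le1/3$. We find a nearby extension which satisfies the premises exactly. The device of comparing powers of a channel with their limit in the completely positive order is taken from [Gao and Rouzé, 22; Gao et al., 25].

Define channels on operators on $S$ by $T_B(\gamma)=R_B(\gamma_B)$ and $T=(\mathrm{id}+T_{YZ}+T_{WZ})/3$. Let $E$ be the Cesàro limit of the powers of $T$. Then $TE=E=E^2$, and all these channels fix $\sigma$. Let them act as the identity on $X$, and put $\tau=E\rho$. This is an extension of $\sigma$.

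Since $T\tau=\tau$, convexity and monotonicity of $D$ give
$$D(\tau\|1_X\otimes\sigma)\le D(\tau\|1_X\otimes\sigma)-\varepsilon(\tau)/3.$$
So $\varepsilon(\tau)=0$, and $g_Z(\tau)=0$ by section 5.4.

*The state $\tau$ is close to $\rho$.* By (1), $b(\rho,T\rho)^2\le\varepsilon$, and so $b(\rho,T^j\rho)\le j\sqrt\varepsilon$ for all $j$. Because $T$ has the summand $\mathrm{id}/3$, the supports of the Choi matrices of $T^j$ increase with $j$. Fix a $j$ at which they have stabilised. That support contains the support of the Choi matrix of $E$. Hence $T^j=cE+(1-c)T'$ for some $0<c<1$ and some channel $T'$, which must fix $\tau$. It follows that $b(T^j\rho,\tau)^2\le(1-c)\,b(\rho,\tau)^2$. The triangle inequality then gives
$$b(\rho,\tau)^2\le C\varepsilon.\tag{7}$$

*The state $\tau$ dominates $\rho$.* Let $\gamma$ be a positive operator on the product of $S$ with any auxiliary space. Let $Q$ project onto the support of $E\gamma$, and put $Q'=P-Q$. Since $E^2=E$, the operator $E(Q)$ is supported in the range of $Q$. So the adjoint map satisfies $E^*(Q')\le Q'$. Both sides have the same trace against $1\otimes\sigma$, so they are equal. Thus $\operatorname{Tr}\gamma Q'=\operatorname{Tr}(E\gamma)Q'=0$, and the support of $E\gamma$ contains that of $\gamma$. Taking $\gamma$ to be the Choi matrix of the identity shows that $CE-\mathrm{id}$ is completely positive for some $C$. In particular,
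$$\rho\le C\tau.\tag{8}$$

By (8), $g_Z(\tau+t\rho)$ is defined for small $t$ of either sign. It is minimal at $t=0$, where its derivative is $\operatorname{Tr}\rho\,G_\tau$. This derivative is therefore zero, and (3) gives $g_Z(\rho)\le D(\rho\|\tau)$.

To estimate this relative entropy we use the distributions of [Nussbaum and Szkoła, 09]. Let $\tau$ and $\rho$ have orthonormal eigenbases $e_i$ and $f_k$, with eigenvalues $l_i$ and $r_k$. Put $p_{ik}=r_k|\langle e_i|f_k\rangle|^2$ and $q_{ik}=l_i|\langle e_i|f_k\rangle|^2$. Then
$$D(\rho\|\tau)=\sum q\,F(p/q),\qquad F(x)=x\log x-x+1,$$
where terms with $q=0$, and hence $p=0$, are omitted.

Hölder's inequality gives $\|\rho^{1/2}\tau^{1/2}\|_1^2\le\operatorname{Tr}\rho^{1/2}\tau^{1/2}$. So (7) and (8) yield
$$\sum(\sqrt p-\sqrt q)^2\le2\,b(\rho,\tau)^2\le C\varepsilon,\qquad\sum p^2/q=\operatorname{Tr}\rho^2\tau^{-1}\le C.$$
For $0\le x\le1/\varepsilon$ we have $F(x)\le C_0\log(1/\varepsilon)(\sqrt x-1)^2$, with $C_0$ an absolute constant. For $x>1/\varepsilon$ we have $F(x)\le x\log x\le x^2\varepsilon\log(1/\varepsilon)$. Adding the two ranges gives
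$$g_Z(\rho)\le D(\rho\|\tau)\le C\varepsilon\log(1/\varepsilon).$$
This completes the proof of the theorem. ∎

## 7 DISCUSSION

As in Wilson's setting, the support is enough to guarantee Intersection. When it does so, it also decides whether errors grow linearly or with an extra logarithm. For diagonal states our conclusions were already known; the advance lies in removing commutativity. We have not altered Wilson's conditions for the other graphoid properties, which hold automatically for states.

Our constants come partly from compactness. They are independent of the size of $X$ but not of $Z$, whereas the application to mixing times in [Bardet et al., 21] needs control as $Z$ grows. It would be useful to have explicit constants, and to know whether the upper bound in (ii) can be made to depend on $\sigma$ only through $S$ and $\lambda$. We have not treated infinite-dimensional variables.

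### References

Bardet, I., Capel, Á., Lucia, A., Pérez-García, D., and Rouzé, C., 21, On the modified logarithmic Sobolev inequality for the heat-bath dynamics for 1D systems, *J. Math. Phys.* 62.

Bény, C., Kempf, A., and Kribs, D. W., 07, Generalization of quantum error correction via the Heisenberg picture, *Phys. Rev. Lett.* 98.

Boege, T., 25, On the Intersection and Composition properties of conditional independence, arXiv:2504.11978.

Capel, Á., Lucia, A., and Pérez-García, D., 18, Quantum conditional relative entropy and quasi-factorization of the relative entropy, *J. Phys. A* 51.

Caputo, P., Menz, G., and Tetali, P., 15, Approximate tensorization of entropy at high temperature, *Ann. Fac. Sci. Toulouse Math.* 24.

Fink, A., 11, The binomial ideal of the intersection axiom for conditional probabilities, *J. Algebraic Combin.* 33.

Gao, L., Junge, M., LaRacuente, N., and Li, H., 25, Complete positivity order and relative entropy decay, *Forum Math. Sigma* 13.

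Gao, L., and Rouzé, C., 22, Complete entropic inequalities for quantum Markov chains, *Arch. Ration. Mech. Anal.* 245.

Hayashi, M., and Zhao, J., 26, Double Markovity for quantum systems, preprint.

Junge, M., Renner, R., Sutter, D., Wilde, M. M., and Winter, A., 18, Universal recovery maps and approximate sufficiency of quantum relative entropy, *Ann. Henri Poincaré* 19.

Kosaki, H., 86, Relative entropy of states: a variational expression, *J. Operator Theory* 16.

Lauritzen, S., and Zwiernik, P., 26, The Markov marginal problem for density operators, arXiv:2605.19453.

Leifer, M. S., and Poulin, D., 08, Quantum graphical models and belief propagation, *Ann. Physics* 323.

Lieb, E. H., and Ruskai, M. B., 73, Proof of the strong subadditivity of quantum-mechanical entropy, *J. Math. Phys.* 14.

Makarychev, K., and Makarychev, Y., 05, Conditionally independent random variables, preprint.

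Nussbaum, M., and Szkoła, A., 09, The Chernoff lower bound for symmetric quantum hypothesis testing, *Ann. Statist.* 37.

Pearl, J., 88, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann.

Peters, J., 15, On the intersection property of conditional independence and its application to causal discovery, *J. Causal Inference* 3.

San Martín, E., Mouchart, M., and Rolin, J.-M., 05, Ignorable common information, null sets and Basu's first theorem, *Sankhyā* 67.

Watrous, J., 18, *The Theory of Quantum Information*, Cambridge University Press.

Wilson, N., 94, Generating graphoids from generalised conditional probability, *Proc. Tenth Conference on Uncertainty in Artificial Intelligence*; arXiv:1302.6852.
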